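\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[UKenglish]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2em}

\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathsf F}
\newcommand{\K}{\mathsf K}
\newcommand{\sfL}{\mathsf L}
\newcommand{\kk}{\mathsf k}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\softO}{{O\,\tilde{}\,}}
\DeclareMathOperator{\Gal}{Gal}
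\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\disc}{disc}

\title[Algebraic Lower Bounds for Normal Bases]
  {Algebraic Lower Bounds for Normal Bases and Normal Elements
   in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Let $\E=\Fq[x]/(\Gamma)$, with $\Gamma$ monic and irreducible of
  degree $n\ge5$. Algebraic algorithms for a normal basis of $\E/\Fq$
  typically combine $A(n)$ field operations, a number independent of
  $q$, with modular powerings such as $x^q\bmod\Gamma$. This powering
  causes the term $n\log q$ in the recent construction of Giesbrecht,
  Jamshidpey and Schost. We prove two lower bounds for all algorithms
  of this kind, deterministic or Las Vegas, over fields of sufficiently
  large characteristic.

  First, whatever $A(n)$ is, a normal basis requires powerings whose
  moduli have total degree at least $(n-1)/4$. Second, an algorithm
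  that finds just one normal element, with moduli of total degree at
  most $(1/4-\epsilon)n$, needs $\Omega_\epsilon(n^2\log\gcd(n,q-1))$
  field operations. For $q\equiv1\bmod n$ this is
  $\Omega_\epsilon(n^2\log n)$, although the output has size $n$ and
  almost every element is a correct answer. The main tool is a Bertini
  theorem for hyperplanes taken from a finite grid, whose bound depends
  on the ratio of the sectional genus to the degree and not on the
  degree itself.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\Gamma\in\Fq[x]$ be monic and irreducible of degree $n$, and put
$\E=\Fq[x]/(\Gamma)$. An element $\beta\in\E$ is \emph{normal} if
\[
  \beta,\beta^q,\ldots,\beta^{q^{n-1}}
\]
are linearly independent over $\Fq$, and this list is then a
\emph{normal basis}. We ask how much arithmetic is needed to obtain such
an element, or such a basis, from the coefficients of $\Gamma$.

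Much is known about upper bounds. Lenstra~\cite{Len91} gives a
deterministic polynomial-time construction, and von zur Gathen \&
Giesbrecht~\cite{GatGie90} a Las Vegas one with $\softO(n^2+n\log q)$
operations in $\Fq$. Randomized methods that have access to the Galois
action find one normal element at a cost subquadratic in $n$, both over
finite fields~\cite{KalSho98} and in characteristic
zero~\cite{GieJam21}. Recently, Giesbrecht, Jamshidpey \&
Schost~\cite{GieJam26} reached
\[
  O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2q)
\]
bit operations deterministically. They build a circulant matrix with
$\softO(n^2+n\log q)$ operations in $\Fq$, and compute its determinant
by the techniques of~\cite{KedUma11}. They point out that the term $n^2$
is forced by the output size for a full basis, but not for one element.
We know of no other lower bound for either problem.

This leaves two questions. The term $n\log q$ is the price of a single
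powering, $x^q\bmod\Gamma$. Could powerings in much smaller algebras
replace it? And since a random element is normal with probability at
least $1-n/q$, could one normal element be produced quickly with no
powering at all?

We answer both in the algebraic model. A \emph{powering algorithm}
performs at most $A(n)$ field operations and zero tests, and in addition
computes powers $a^N\bmod g$. The polynomials $a,g\in\Fq[x]$ may depend
on earlier results, the exponents $N$ are arbitrary, and the degrees of
the moduli $g$ add up to at most $P(n)$. With exponents of size
$q^{O(1)}$, the total cost is $A(n)+\softO(P(n)\log q)$. The algorithm
of~\cite{GieJam26} has this form, with $P(n)=n$, once its determinant is
computed by any algebraic method.

Suppose that a powering algorithm works over all large prime fields. We
show that if it writes down a normal basis, then
\[
  P(n)\ge (n-1)/4\qquad(n\ge5),
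\]
however large $A(n)$ may be. If it only finds one normal element, then
for every fixed $\epsilon>0$,
\[
  P(n)\le(1/4-\epsilon)n\quad\Longrightarrow\quad
  A(n)\ge(\epsilon^2-o(1))\,n^2\log_2n.
\]
See Corollary~\ref{cor:powering}. Thus, in this class, powerings of
total degree $\Omega(n)$ are needed for every basis algorithm, and for
every single-element algorithm with $A(n)=O(n^2)$.
Theorems~\ref{thm:basis} and~\ref{thm:main} are more general. They
concern one field at a time, allow arbitrary constants and Las Vegas
randomization, and replace powering by any function of a limited number
of field elements.

These results have two restrictions. The characteristic must exceed a
threshold, which we do not make explicit. Also, the work that grows with
$q$ is measured by the number of field elements on which it acts. We do
not prove an $\Omega(n\log q)$ bound for unrestricted arithmetic
circuits, nor any bound on bit complexity.

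The proof runs as follows. An adversary follows a generic path through
the algorithm. Along this path, the Galois group of $\Gamma$ contains
the alternating group $\mathfrak A_n$ as long as fewer than
$\lfloor n/2\rfloor$ field elements have been passed to powerings. This
is an adaptive form of the lower bound of Buhler \&
Reichstein~\cite{BuhRei97} on the essential dimension of the symmetric
group, and it gives the first result.

For the second, we bound from below the degree of the variety $Y$ that
records the computation, following Strassen~\cite{Str73}. Let $z_j$ be
the conjugates of the output and $\zeta\in\Fq$ an $n$th root of unity.
The resolvent $\sum_j\zeta^jz_j$ has no rational zero on $Y$, and
$\mathfrak A_n$ turns it into exponentially many linear forms. This
resembles the knapsack problem, for which quadratic lower bounds are
known~\cite{Ben83,GriKar97}. Here, however, the algorithm chooses the
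functions $z_j$, and the resolvent may well vanish on $Y$ over the
algebraic closure. All we know is that no component of its zero set is
rational, so that none carries more than half of the degree.

We therefore need to show that few hyperplane sections split in this
way. Benoist~\cite{Ben11} and Poonen \& Slavov~\cite{PooSla20} bound the
dimension of the set of reducible sections. Effective Bertini theorems
such as~\cite{Kal95} give bounds that grow with the degree, which for us
may be exponential in the cost. Theorem~\ref{thm:grid} gives a count in
which the degree cancels.

Section~\ref{sec:prelim} defines the model and lists the standard facts
we use. Section~\ref{sec:path} constructs the generic path.
Section~\ref{sec:grid} proves the Bertini theorem, and
Section~\ref{sec:main} derives the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n\ge5$ and $m=\lfloor n/2\rfloor$. We write
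$\gamma=(\gamma_0,\ldots,\gamma_{n-1})$ for the coefficients of
$\Gamma$, and represent elements of $\E$ by polynomials of degree less
than $n$.

We use computation trees over $\Fq$ with input $\gamma$. An
\emph{operand} at a node is a fixed affine $\Fq$-linear combination of
$\gamma$ and of the values computed above that node. An inner node does
one of four things:
\begin{itemize}
\item it multiplies two operands;
\item it inverts an operand, which must be nonzero;
\item it tests whether an operand is zero, and has two children;
\item it \emph{reads} an operand, and has one child for each of its $q$
  possible values.
\end{itemize}
A leaf either outputs a list of operands or reports failure. In an
\emph{$(L,b)$-tree}, each path has at most $L$ nodes of the first three
kinds and at most $b$ readings. The tree \emph{solves} a problem if, on
irreducible inputs $\Gamma$, it is never wrong and fails on at most half
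of them. A Las Vegas algorithm with failure probability at most $1/2$
gives such a tree for some choice of its random bits.

Once some values have been read, any function of them is a constant of
the current subtree, and so is free. In particular, a powering modulo a
monic polynomial of degree $d$ can be replaced by $2d$ readings. The
same holds for a loop that repeats $d$ fixed arithmetic instructions on
fixed registers any number of times.

To let the characteristic grow, we use ultraproducts, as in
Ax~\cite{Ax68}. Take fields $\mathbb F_{q_\nu}$ whose characteristics
tend to infinity, and let $\F$ be their ultraproduct along a
nonprincipal ultrafilter. It has characteristic zero and the cardinality
of the continuum, so we identify its algebraic closure with $\CC$. Call
a subset of $\F^M$ \emph{$d$-large} if it is an ultraproduct of sets
with at least $cq_\nu^d$ elements, for some real $c>0$. A $1$-large set
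is uncountable. \L o\'s's theorem transfers the estimates of Lang \&
Weil~\cite{LanWei54} to $\F$.

\begin{fact}[Rational points]
  \label{fact:LW}
  The $\F$-points of a $d$-dimensional variety over $\F$ form an
  ultraproduct of sets of size $O(q_\nu^d)$, with a constant that is
  uniform in algebraic families. A variety over $\F$ that is irreducible
  over $\CC$ has an $\F$-point.
\end{fact}

We say that an irreducible closed variety $Y\subseteq\CC^M$ of dimension
$d$ is \emph{cut out transversally} by $f_1,\ldots,f_{M-d}$ if these
polynomials vanish on $Y$ and have independent differentials at each of
its points. Then $Y$ is smooth and is a component of their zero set, so
$\deg Y\le\prod_i\deg f_i$ by B\'ezout's inequality.

We use Bertini's theorems and resolution of singularities in
characteristic zero freely. We write $\chi$ for the topological Euler
characteristic, and $\mu(R)$ for the sum of the Milnor numbers of a
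reduced curve $R$ on a smooth surface. A divisor is \emph{nef} if it has
nonnegative degree on every curve. For the following, see~\cite{BHPV04}
and \cite[Theorems~1.24 and~1.28]{KolMor98}.

\begin{fact}[Surfaces]
  \label{fact:surf}
  Let $S$ be a smooth complex projective surface with canonical
  class~$K$.
  \begin{enumerate}
  \item \textup{(Hodge index)} If $H^2>0$, then
    $Z^2\,H^2\le(Z\cdot H)^2$ for every $\QQ$-divisor $Z$.
  \item \textup{(Noether)} $\chi(S)\le12(1+h^0(K))-K^2$.
  \item \textup{(Adjunction and Milnor's formula)} A reduced curve $R$
    has $\chi(R)=\mu(R)-R\cdot(K+R)$. If $R=R_1+R_2$ with $R_1,R_2$
    effective, then $R_1\cdot R_2\le\mu(R)$.
  \item \textup{(Mori)} If $H$ is nef and $K+H$ is not, then
    $(K+H)\cdot f<0$ for a curve $f$ which is a $(-1)$-curve, a fibre of
    a $\PP^1$-bundle structure on $S$, or a line in $S=\PP^2$.
  \end{enumerate}
\end{fact}

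\section{A generic path through the computation}
\label{sec:path}

In this section we attach a variety to a sequence of trees, and show
that it keeps a large symmetry group when there are few readings.

\subsection{The Galois group after a few readings}

Let $\kk_0\subseteq\cdots\subseteq\kk_r$ be countable algebraically
closed subfields of $\CC$. Let
$\theta=(\theta_0,\ldots,\theta_{n-1})\in\CC^n$ be algebraically
independent over $\kk_0$, and let $\gamma$ be the coefficients of
$\prod_j(x-\theta_j)$. We call this a \emph{tower} for $\theta$ if each
step $\kk_i\subseteq\kk_{i+1}$ is of one of two kinds. In a \emph{free
step}, $\theta$ has the same transcendence degree over both fields. In a
\emph{reading step}, $\kk_{i+1}$ is the algebraic closure of $\kk_i(u)$
for some $u\in\kk_i(\gamma)$.

The next proof uses the subgroup $(\ZZ/2)^m$, as in~\cite{BuhRei97}, and
the valuation method that is familiar from the study of essential
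dimension.

\begin{lemma}[Persistence of symmetry]
  \label{lem:tower}
  If a tower has fewer than $m$ reading steps, then the permutation
  group $\Gal(\kk_r(\theta)/\kk_r(\gamma))$ contains $\mathfrak A_n$.
\end{lemma}

\begin{proof}
  Put $G_i=\Gal(\kk_i(\theta)/\kk_i(\gamma))$, so that
  $G_0=\mathfrak S_n$. In a free step, $\kk_{i+1}$ and $\kk_i(\theta)$
  are linearly disjoint over the algebraically closed field $\kk_i$, and
  $G_{i+1}=G_i$. In a reading step, $\kk_{i+1}(\gamma)/\kk_i(\gamma)$ is
  Galois, and $G_{i+1}$ is normal in $G_i$. As $n\ge5$, it is enough to
  show that $G_r\ne1$.

  Let $\mathbb H$ be the field of Hahn series
  $\sum_{a\in\QQ^m}c_at^a$, with complex coefficients and with support
  well ordered for the lexicographic order. It is algebraically closed.
  Let $v$ be its valuation, the least exponent. A character
  $\psi:\QQ^m\to\CC^*$ acts on $\mathbb H$ by $t^a\mapsto\psi(a)t^a$.

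  Embed $\kk_0(\theta)$ in $\mathbb H$ over $\kk_0$ by sending
  $\theta_{2j-2},\theta_{2j-1}$ to $c_j\pm t_j^{1/2}$ for $1\le j\le m$,
  and $\theta_{n-1}$ to $c_0$ if $n$ is odd. Here the constants $c_j$
  are algebraically independent over $\kk_0$. All exponents in $\gamma$
  then lie in $\ZZ^m$. Extend the embedding to each $\kk_{i+1}(\theta)$
  in turn. In a reading step the extension is algebraic, and we make any
  choice. In a free step, a transcendence basis of $\kk_{i+1}/\kk_i$ is
  algebraically independent over $\kk_i(\theta)$. We send it to
  constants that are algebraically independent over the countably many
  coefficients of the series in $\kk_i(\theta)$, and then extend
  algebraically.

  Consider the $\QQ$-vector spaces $V_i=v(\kk_i^*)$. A reading step
  raises the dimension by at most one, since it raises the transcendence
  degree of the field by at most one. A free step does not change $V_i$,
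  since the valuation of a polynomial in the new constants is the least
  valuation of its coefficients. Hence $\dim V_r<m$.

  We claim that a character trivial on $\ZZ^m+V_i$ fixes $\kk_i$
  pointwise. This is clear for $i=0$. Let $\psi$ be trivial on
  $\ZZ^m+V_{i+1}$. It fixes $\gamma$ and the constants, and by induction
  it fixes $\kk_i$. So it fixes a field whose algebraic closure is
  $\kk_{i+1}$. It therefore acts on $\kk_{i+1}$ with finite orbits, and
  $\kk_{i+1}$ is spanned by eigenvectors. By its leading term, an
  eigenvector $f\in\kk_{i+1}^*$ has eigenvalue $\psi(v(f))=1$. This
  proves the claim.

  The image of $\ZZ^m$ in $\QQ^m/V_r$ is a nonzero free abelian group,
  so $\frac12\ZZ^m\not\subseteq\ZZ^m+V_r$. Some character is thus
  trivial on $\ZZ^m+V_r$ and changes the sign of some $t_j^{1/2}$. It
  gives a nontrivial element of~$G_r$.
\end{proof}

\subsection{Constructing the path}

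Fix $n$, $L$ and $b$, and suppose that some problem is solved by an
$(L,b)$-tree over each $\mathbb F_{q_\nu}$. The ultraproduct of these
trees is a tree over $\F$ of depth at most $L+b$, in which a reading has
one child for each element of $\F$. The ultraproduct of the fields
$\mathbb F_{q_\nu^n}$ is a cyclic extension of $\F$ of degree $n$, and
the Frobenius maps give a generator $\sigma$ of its Galois group. By
\L o\'s's theorem, the tree over $\F$ is never wrong for the problems we
consider, with $\sigma$ in place of the $q$th power.

Choose a basis $\omega_1,\ldots,\omega_n$ of this extension, and define
the linear forms
\[
  \theta_j=\sum_{i=1}^n\sigma^j(\omega_i)\,y_i,\qquad j\in\ZZ/n.
\]
They are a system of coordinates on $\CC^n$, and $\Gal(\CC/\F)$ permutes
them cyclically. For $y\in\F^n$, the polynomial
$\Gamma=\prod_j(x-\theta_j)$ lies in $\F[x]$, and it is irreducible
exactly when its discriminant is nonzero.

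\begin{proposition}[Generic path]
  \label{prop:path}
  There are a leaf that does not report failure, and an irreducible
  variety $Y\subseteq\CC^M$ defined over $\F$, with coordinates
  $(y,\gamma,w)$, such that the following hold.
  \begin{enumerate}
  \item $Y$ is cut out transversally by $n$ polynomials of degrees
    $1,\ldots,n$, one of degree less than $2n$, at most $L$ of degree at
    most $2$, and at most $b$ of degree $1$.
  \item $Y(\F)$ is Zariski dense in $Y$. At each point of $Y(\F)$, the
    polynomial $\Gamma=\prod_j(x-\theta_j)$ is irreducible and has
    coefficients $\gamma$. This input reaches the leaf, and the values
    computed on the way are coordinates of $w$.
  \item $Y$ is defined over a field $\kk$, and has a generic point over
    $\kk$, such that $\kk$ is the top of a tower for $\theta$ with at
    most $b$ reading steps. At this point, $w$ and the outputs of the
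    leaf lie in $\kk(\gamma)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  We walk down the tree, keeping a variety $Y$ of some dimension $d$,
  all of whose $\F$-points reach the current node. We also keep a
  $d$-large set $U\subseteq Y(\F)$ of inputs on which the tree does not
  fail, and a countable algebraically closed field of definition $\kk$.

  At the root, $Y$ is given by the $n$ equations expressing $\gamma$ in
  terms of $y$, and by $w_0\disc(\Gamma)=1$. The inputs that do not fail
  form an $n$-large set, and we let $\kk$ contain the $\sigma^j(\omega_i)$.
  On arriving at any node, leaves included, we first enlarge $\kk$ to
  contain the constants of that node.

  For a product $uu'$ we add a coordinate $w_i$ with the equation
  $w_i=uu'$. For an inversion we add $w_iu=1$. At a test of $u$, if $u$
  vanishes identically on $Y$ we follow the branch $u=0$. Otherwise we
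  add $w_iu=1$ and follow the other branch. By Fact~\ref{fact:LW}, this
  removes only $O(q_\nu^{d-1})$ points from $U$.

  At a reading of $u$, if $u$ is constant on $Y$ we follow the
  corresponding branch. Otherwise each fibre of $u$ has $O(q_\nu^{d-1})$
  rational points. Hence there is a $1$-large set of values $c\in\F$ for
  which $U\cap u^{-1}(c)$ is $(d-1)$-large. This set is uncountable, so
  we may choose such a $c$ transcendental over $\kk$. The critical
  values of $u$ on $Y$ are finite in number and lie in $\kk$. So $du$
  vanishes nowhere on the fibre, which is smooth and has disjoint
  components. A component with an $\F$-point is then stable under
  $\Gal(\CC/\F)$, hence defined over $\F$. One of these components
  contains a $(d-1)$-large part of $U$, and it becomes the new $Y$. We
  add the equation $u=c$, and replace $\kk$ by the algebraic closure of
  $\kk(c)$.

  The walk ends at a leaf, which does not fail because $U\ne\emptyset$.
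  The closure of $U$ is defined over $\F$, so it equals $Y$ by
  Fact~\ref{fact:LW}. This gives (a) and (b).

  For (c), take a generic point of the final $Y$ over the final $\kk$.
  Going backwards, it projects to a generic point of each earlier $Y$
  over the field $\kk$ of that moment. Indeed, undoing a nonconstant
  reading raises both the dimension and the transcendence degree of the
  point by one, because $u=c$ is transcendental. Thus $\theta$ is
  algebraically independent over the first field, the enlargements by
  constants are free steps, and the other enlargements are reading
  steps. Finally, $w$ and the outputs arise from $\gamma$ by field
  operations over $\kk$.
\end{proof}

\section{Counting split hyperplane sections}
\label{sec:grid}

We now turn to the geometric part of the argument, which is independent
of Section~\ref{sec:path}. Let $X$ be a smooth irreducible complex
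projective variety of dimension $k\ge2$. Let $z=(z_0,\ldots,z_{n-1})$ be
sections of a line bundle $H$, without a common zero, and assume that
$\delta=H^k>0$. Thus $z:X\to\PP^{n-1}$ is generically finite, and $k<n$.
Let $g$ be the genus of the curve on which $k-1$ general linear
combinations of the $z_j$ vanish.

Call $\lambda\in\CC^n$ \emph{split} if the section $\lambda\cdot z$ is
nonzero and every irreducible component $Z$ of its zero set satisfies
$Z\cdot H^{k-1}\le\delta/2$. Let $\Lambda_\kappa\subset\CC^n$ be the
grid of the $\kappa^n$ vectors whose entries are $\kappa$th roots of
unity. This section is devoted to the following bound.

\begin{theorem}[Bertini on a grid]
  \label{thm:grid}
  If $\rho\ge1$ and $2g-2\le\rho\delta$, then at most
  $192\,\rho^2\kappa^{n-k+1}$ vectors of $\Lambda_\kappa$ are split.
\end{theorem}

In Subsection~\ref{ssec:surface} we pass to a surface. In
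Subsection~\ref{ssec:disc} we show that a split vector is a point of
multiplicity at least $3\delta/16$ on a discriminant of degree at most
$36\rho^2\delta$. In Subsection~\ref{ssec:mult} we bound the total
multiplicity of this discriminant on the grid.

\subsection{Reduction to a surface}
\label{ssec:surface}

Let $\kk\subset\CC$ be a countable algebraically closed field of
definition of $X$, $H$ and $z$. Partition the indices into a set $I$ of
size $k-2$ and its complement $J$. Choose $t_{ij}\in\CC$, for $i\in I$
and $j\in J$, algebraically independent over $\kk$, and let $\K$ be the
algebraic closure of $\kk(t)$. With $\mathbf e_j$ the unit vectors, put
\[
  \pi_i=\mathbf e_i+\sum_{j\in J}t_{ij}\mathbf e_j\quad(i\in I),
  \qquad
  \bar\ell=\ell-\sum_{i\in I}\ell_i\pi_i\in\CC^J\quad(\ell\in\CC^n).
\]
The equations $\pi_i\cdot z=0$ meet transversally in a smooth
irreducible surface $S'\subseteq X$. On $S'$ we have
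$\ell\cdot z=\bar\ell\cdot z$, so the $z_j$ with $j\in J$ have no common
zero there.

Contract $(-1)$-curves of $H$-degree zero, one after another, until none
is left. The map $z$ factors through the resulting smooth surface $S$,
and we keep the notation $H$ on $S$. Then $H$ is nef, $H^2=\delta$ and
$K\cdot H=2g-2-\delta$.

Let $\PP=\PP(\CC^J)$, of dimension $n-k+1$. For $r\in\PP$ with
$r\cdot z\ne0$ on $S$, write the divisor of $r\cdot z$ as $R+N$, where
$R$ is its reduced support. The remaining points $r$ form a linear
subspace of codimension at least three. If $\lambda\in\Lambda_\kappa$ is
split, then $S'$ meets the components of $\lambda\cdot z=0$ properly, as
they are defined over $\kk$. So for $r=\bar\lambda$ the divisor $R+N$
exists, and each component of $R$ has $H$-degree at most $\delta/2$.

\subsection{The discriminant}
\label{ssec:disc}

With this notation, define
\[
  \phi(r)=\mu(R)+N\cdot(K+3H)-N^2.
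\]

\begin{lemma}[Split sections are very singular]
  \label{lem:phi}
  We have $\phi(r)\ge\mu(R)+\max(N\cdot H,-N^2)$. If each component of
  $R$ has $H$-degree at most $\delta/2$, then $\phi(r)\ge3\delta/16$.
\end{lemma}

\begin{proof}
  Each curve $f$ listed in Fact~\ref{fact:surf}(d) has $H\cdot f\ge1$,
  by the choice of $S$ and because $z$ is generically finite. Also
  $K\cdot f\ge-3$. Hence $K+3H$ is nef, and $\phi(r)\ge\mu(R)-N^2$.

  Next we show that $N\cdot(K+3H)-N^2\ge N\cdot H$. If $K+H$ is nef,
  this follows from $N^2\le(N\cdot H)^2/\delta\le N\cdot H$. Otherwise
  Fact~\ref{fact:surf}(d) leaves two cases. In the first, $S$ is a
  $\PP^1$-bundle with $H\cdot f=1$, and then $N$ is a sum of fibres. In
  the second, $S=\PP^2$ and $H$ has degree at most two, and then $N$ is
  zero or $R+N$ is a double line. In both cases the inequality is an
  equality.

  For the last statement put $N\cdot H=\eta\delta$, so that
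  $0\le\eta\le1$. If $\eta>3/4$ we are done. Otherwise
  $R\cdot H\ge\delta/4$, and we can write $R=R_1+R_2$ with
  $R_1\cdot H=\alpha\delta$ and $1/4\le\alpha\le1/2$. For $R_1$, take
  one component of degree at least $\delta/4$ if there is one, and
  otherwise collect components until the degree reaches $\delta/4$.
  Since $H$ is the class of $R_1+R_2+N$,
  Fact~\ref{fact:surf}(a) and~(c) give
  \[
    \alpha\delta=(R_1+N/2)^2-N^2/4+R_1\cdot R_2
    \le(\alpha+\eta/2)^2\delta-N^2/4+\mu(R).
  \]
  Therefore
  \[
    \tfrac3{16}\delta\le\alpha(1-\alpha)\delta
    \le\mu(R)+\tfrac34N\cdot H+\tfrac14(-N^2)\le\phi(r).\qedhere
  \]
\end{proof}

The multiplicity formula in the next lemma is a version of known
formulas for dual varieties and discriminants~\cite{Par91,AluCuk93}. We
include a proof, since our $H$ need not be ample.

\begin{lemma}[Discriminant]
  \label{lem:disc}
  There is an effective divisor $\Delta$ on $\PP$, of degree at most
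  $36\rho^2\delta$, such that $\mult_r\Delta=\phi(r)$ whenever
  $r\cdot z\ne0$ on $S$. For each $r$ in its support, the section
  $r\cdot z$ and its differential on $S'$ have a common zero.
\end{lemma}

\begin{proof}
  Put $\varepsilon(r)=\chi(R)+2g-2$. By Fact~\ref{fact:surf}(c), with
  $R$ of class $H-N$, and by Lemma~\ref{lem:phi},
  \[
    \varepsilon(r)=\phi(r)-N\cdot H\ge0.
  \]
  This constructible function vanishes when $R+N$ is smooth. Let
  $\Delta$ be the sum of the irreducible hypersurfaces of $\PP$, each
  weighted by the general value of $\varepsilon$ on it. A singular zero
  of a section on $S$ pulls back to one on $S'$, and having such a zero
  is a closed condition. This proves the last statement.

  Consider a line in $\PP$ whose pencil of curves has a finite base set
  $Q$. Computing the Euler characteristic of $S\setminus Q$ fibre by
  fibre, we get
  \begin{equation}
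    \label{eq:pencil}
    \sum_{r\text{ on the line}}\varepsilon(r)=\chi(S)+2(2g-2)+|Q|.
  \end{equation}
  For a general line $|Q|=\delta$, and so
  $\deg\Delta=\chi(S)+2(2g-2)+\delta$. For a general line through a
  given point $r$, we have $|Q|=R\cdot H=\delta-N\cdot H$. Away from
  $r$, this line misses any given set of codimension two, and it meets
  each component $W$ of $\Delta$ in $\deg W-\mult_rW$ distinct points.
  So \eqref{eq:pencil} becomes
  \[
    \varepsilon(r)+\deg\Delta-\mult_r\Delta=\deg\Delta-N\cdot H,
  \]
  that is, $\mult_r\Delta=\phi(r)$.

  It remains to bound $\chi(S)$. We have $K\cdot H\le(\rho-1)\delta$.
  The class $K-iH$ has no section for $i>\rho-1$, and for $i\ge0$ its
  restriction to a general curve of class $H$ has at most $\rho\delta$
  independent sections. Hence $h^0(K)\le\rho^2\delta$. Since $K+3H$ is
  nef, its square is nonnegative, and
  $-K^2\le6K\cdot H+9\delta\le6\rho\delta+3\delta$. By
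  Fact~\ref{fact:surf}(b),
  \[
    \deg\Delta\le12+12\rho^2\delta+8\rho\delta+4\delta
    \le36\rho^2\delta.\qedhere
  \]
\end{proof}

\subsection{Multiplicities on the grid}
\label{ssec:mult}

The grid is defined by equations of degree $\kappa$ in $\PP^{n-1}$, but
its projection to $\PP$ need not be. We therefore lift the components of
$\Delta$ to $\PP^{n-1}$, and show that lifting preserves their
multiplicities. The device of differentiating with respect to the
generic parameters $t_{ij}$ comes from Teissier's work on polar
varieties~\cite{Tei82}.

\begin{lemma}[Total multiplicity]
  \label{lem:mult}
  Every irreducible component $W$ of $\Delta$ satisfies
  \[
    \sum_{\lambda\in\Lambda_\kappa}\mult_{\bar\lambda}W
    \le\kappa^{n-k+1}\deg W.
  \]
\end{lemma}

\begin{proof}
  The points $r$ for which $r\cdot z$ has a singular zero on $S'$ form a
  proper closed subset of $\PP$ defined over $\K$. The hypersurface $W$
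  is one of its components, so it is defined over $\K$. Let $r$ be a
  coordinate vector of its generic point. Over a finite extension $\sfL$
  of $\K(W)$, the section $r\cdot z$ has a singular zero
  $\xi\in S'(\sfL)$. By transversality, we can add a combination of the
  $\pi_i$ to $r$ and obtain $\ell\in\sfL^n$ such that $\bar\ell=r$ and
  $\ell\cdot z$ has a singular zero at $\xi$ on $X$ itself.

  Trivialize $H$ near $\xi$ over $\kk$, and write $z\in\sfL^n$ for the
  values of the sections at $\xi$. A $\kk$-derivation $\partial$ of
  $\sfL$ defines a tangent vector to $X$ at $\xi$. Hence
  $\ell\cdot z=\ell\cdot\partial z=0$, and so
  \begin{equation}
    \label{eq:contact}
    z\cdot\partial\ell=0.
  \end{equation}
  This remains true when $\ell$ is multiplied by any element of
  $\sfL^*$.

  Let $v$ be the order of vanishing along a prime divisor on a smooth
  model of $\sfL/\K$. For a vector, let $v$ denote the least order of an
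  entry. We claim that, for every scaling of $\ell$,
  \begin{equation}
    \label{eq:orders}
    v(\ell-\lambda)=v(\bar\ell-\bar\lambda)
    \qquad\text{for all }\lambda\in\kk^n.
  \end{equation}
  Put $u=\ell-\lambda$, so that $u=\bar u+\sum_{i\in I}u_i\pi_i$.
  Clearly $v(\bar u)\ge v(u)$, and it suffices to show that
  $v(u_i)\ge v(\bar u)$ for each $i\in I$. Choose $j\in J$ with $v(z_j)$
  least; then $z_j\ne0$. Take local coordinates at a general point of
  the divisor, the first being its equation. Extend
  $\partial/\partial t_{ij}$ from $\kk(t)$ to the derivation $\partial$
  of $\sfL$ that kills these coordinates. The coordinates define an
  \'etale map, so $\partial$ preserves the valuation ring. As it kills a
  uniformizer, $v(\partial f)\ge v(f)$ for all $f\in\sfL$. Now
  \eqref{eq:contact}, together with $\partial\lambda=0$ and the
  equations of $S'$, gives
  \[
    0=z\cdot\partial u=z\cdot\partial\bar u+u_iz_j.
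  \]
  The vector $\bar u$ is supported on $J$. Therefore
  $v(u_i)+v(z_j)\ge v(z_j)+v(\bar u)$, which proves~\eqref{eq:orders}.

  Take a smooth projective model $\hat W$ of $\sfL/\K$ on which $\ell$
  is a morphism to $\PP^{n-1}$, and let $H'$ be the pullback of a
  hyperplane. By \eqref{eq:orders} with $\lambda=0$, the image misses
  the centre of the projection $\ell\mapsto\bar\ell$. So $\bar\ell$ is a
  generically finite morphism $\hat W\to W$, of some degree $a$, and
  $(H')^{n-k}=a\deg W$.

  After blowing up, we may assume that for each
  $\lambda\in\Lambda_\kappa$ the scheme-theoretic preimages of
  $[\lambda]\in\PP^{n-1}$ and of $[\bar\lambda]\in\PP$ are divisors,
  possibly zero. The first is contained in the second. Along a component
  of the second, scale $\ell$ so that $\bar\ell$ agrees with
  $\bar\lambda$ in a nonzero coordinate. The component has multiplicity
  $v(\bar\ell-\bar\lambda)$ in the second divisor, and at least
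  $v(\ell-\lambda)$ in the first. By \eqref{eq:orders}, the two divisors
  are equal. Call this divisor $E_\lambda$. The description of
  multiplicity by Segre classes \cite[Proposition~4.2 and
  \S4.3]{Ful98} gives
  \[
    (-E_\lambda)^{n-k}=-a\mult_{\bar\lambda}W.
  \]

  The divisors attached to distinct points $[\lambda]$ are disjoint, and
  $H'$ is trivial on them. The forms $\ell_j^\kappa-\ell_0^\kappa$
  define the reduced set of these points, so the class
  $\kappa H'-\sum_{[\lambda]}E_\lambda$ has no base point. Hence
  \[
    0\le\Bigl(\kappa H'-\sum_{[\lambda]}E_\lambda\Bigr)^{n-k}
    =a\kappa^{n-k}\deg W-a\sum_{[\lambda]}\mult_{\bar\lambda}W.
  \]
  Each point $[\lambda]$ comes from $\kappa$ vectors of
  $\Lambda_\kappa$, and the lemma follows.
\end{proof}

By Lemmas~\ref{lem:disc} and~\ref{lem:mult}, the multiplicities of
$\Delta$ at the points $\bar\lambda$, for $\lambda\in\Lambda_\kappa$,
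add up to at most $36\rho^2\delta\kappa^{n-k+1}$. By
Lemma~\ref{lem:phi}, each split vector contributes at least
$3\delta/16$. Dividing proves Theorem~\ref{thm:grid}.

\section{Main results: lower bounds for bases and for single elements}
\label{sec:main}

Section~\ref{sec:path} already settles the case of a full basis. Its
first two vectors are enough.

\begin{theorem}[Normal bases]
  \label{thm:basis}
  For all $n\ge5$ and $L\ge0$ there is a number $p_0(n,L)$ with the
  following property. Suppose that $\Fq$ has characteristic at least
  $p_0(n,L)$, and that an $(L,b)$-tree solves the problem of finding a
  pair $(\beta,\beta^q)$ with $\E=\Fq(\beta)$. Then
  $b\ge\lfloor n/2\rfloor$. In particular, this holds for a tree that
  computes a normal basis, or $x^q\bmod\Gamma$.
\end{theorem}

\begin{proof}
  Otherwise there are such $(L,m-1)$-trees in arbitrarily large
  characteristic. Apply Proposition~\ref{prop:path}, and let
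  $\beta,\beta'\in\kk(\gamma)[x]$ be the outputs at the generic point.
  On $Y(\F)$, the values $\beta(\theta_j)$ are distinct and
  $\beta'(\theta_j)=\beta(\theta_{j+1})$. By density, the same holds at
  the generic point. So an element of $\Gal(\kk(\theta)/\kk(\gamma))$
  that fixes $\theta_j$ also fixes $\theta_{j+1}$, and hence is trivial.
  This contradicts Lemma~\ref{lem:tower}.
\end{proof}

Since $n$ readings determine the input, this bound is tight up to a
factor of about two.

\subsection{A degree bound}

Let $Y\subseteq\CC^M$ be irreducible of dimension $d$, cut out
transversally by polynomials $f_i$, and put
$\Sigma=n^2+\sum_i\deg f_i$. Let $z_0,\ldots,z_{n-1}$ be polynomials of
degree at most $n$ without a common zero on $Y$. For an irreducible
$Z\subset Y$ of codimension one and $1\le k\le d$, let $\deg_kZ$ be the
number of points of $Z$ on $k-1$ general hypersurfaces $\pi\cdot z=0$
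and $d-k$ general affine hyperplanes.

Call $\lambda\in\CC^n$ \emph{paired} if $\lambda\cdot z$ is not
identically zero on $Y$, and for each component $Z$ of its zero set on
$Y$ there is another component $Z'$ with $\deg_kZ'=\deg_kZ$ for all $k$.
The zero set may be empty.

\begin{proposition}[Degree bound]
  \label{prop:degree}
  Suppose that the image of $z:Y\to\PP^{n-1}$ has dimension at least
  $s\ge1$, and that at least $\kappa^{n-h}$ vectors of $\Lambda_\kappa$
  are paired. Then
  \[
    \deg Y\ge(14\Sigma)^{-s}\,\kappa^{(s-1)(s-2h)/4}.
  \]
\end{proposition}

\begin{proof}
  Choose a smooth projective compactification $\bar Y$ of $Y$ on which
  the maps to $\PP^M$ and $\PP^{n-1}$ are morphisms. Let $D$ and $H$ be
  the pullbacks of the two hyperplane classes. The boundary
  $\bar Y\setminus Y$ is the support of a divisor of class $D$. Put
  $\delta_k=H^kD^{d-k}$. Then $\delta_0=\deg Y$, and $\delta_k\ge1$ for
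  $k\le s$. Since $nD-H$ is effective, $\delta_k\le n\delta_{k-1}$.

  Fix $k$ with $2\le k\le s$, and put
  $\rho=\Sigma\delta_{k-1}/\delta_k\ge1$. Let $X\subseteq\bar Y$ be cut
  out by $d-k$ general hyperplanes of $\PP^M$. It is smooth and
  irreducible, and $H^k=\delta_k$ on $X$.

  We first bound the genus $g$ of the curve $C\subset X$ on which $k-1$
  general combinations of the $z_j$ vanish. Its affine part is cut out
  transversally by the $f_i$, by linear equations, and by $k-1$
  equations of degree at most $n$. A general linear form $u$ on $\CC^M$
  has a pole at each point of $C\setminus Y$. So the zeros of $du$ all
  lie in $C\cap Y$. With multiplicities, they are the zeros there of the
  Jacobian determinant of $u$ and these $M-1$ equations. This
  determinant has degree at most $\Sigma$, and $D\cdot C=\delta_{k-1}$.
  Hence
  \[
    2g-2\le\Sigma\delta_{k-1}=\rho\delta_k.
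  \]

  Now let $\lambda\in\Lambda_\kappa$ be paired. The numbers
  $\deg_kZ=\bar Z\cdot H^{k-1}D^{d-k}$, over the components $Z$ of its
  zero set on $Y$, add up to at most $\delta_k$. So each is at most
  $\delta_k/2$. Therefore $\lambda$ is split on $X$, unless the section
  $\lambda\cdot z$ of $H$ vanishes on a component of $X\setminus Y$ of
  $H$-degree greater than $\delta_k/2$. There are at most
  $2\delta_{k-1}/\delta_k\le2\rho$ such components. Each has an image of
  dimension $k-1$ in $\PP^{n-1}$, so the vectors $\lambda$ whose section
  vanishes on it form a linear space of dimension at most $n-k$. Such a
  space contains at most $\kappa^{n-k}$ vectors of $\Lambda_\kappa$.
  Theorem~\ref{thm:grid} now gives
  \[
    \kappa^{n-h}\le192\rho^2\kappa^{n-k+1}+2\rho\kappa^{n-k}
    \le(14\rho)^2\kappa^{n-k+1},
  \]
  that is, $\delta_{k-1}/\delta_k\ge\kappa^{(k-1-h)/2}/(14\Sigma)$.
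  Multiply these inequalities for $k=2,\ldots,s$, and use
  $\delta_s\ge1$ and $\delta_0\ge\delta_1/n$.
\end{proof}

\subsection{The lower bound for one normal element}

We can now combine the generic path with the degree bound.

\begin{theorem}[Normal elements]
  \label{thm:main}
  There is an absolute constant $c$, and for each $n\ge5$ a number
  $p_1(n)$, with the following property. Let $\Fq$ have characteristic
  at least $p_1(n)$, and put $\kappa=\gcd(n,q-1)$. If an $(L,b)$-tree
  with $b\le n/2$ solves the problem of finding a normal element of
  $\E/\Fq$, then
  \[
    L\ge\frac1{16}\Bigl((n-2b)^2-\frac{cn^2}{\log n}\Bigr)\log_2\kappa.
  \]
\end{theorem}

\begin{proof}
  Put $s=m-b-1$, so that $n-2b\le2s+3$. If $c$ is large enough, the
  bound is trivial unless $\kappa\ge2$, $s\ge1$ and $L\le n^3$. For
  fixed $n$ this leaves finitely many triples $(L,b,\kappa)$. So it is
  enough to prove the bound for a triple that occurs in arbitrarily
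  large characteristic.

  Apply Proposition~\ref{prop:path} to a corresponding sequence of
  trees. The field $\F$ contains a root of unity $\zeta$ of order
  $\kappa$. Let $a_0,\ldots,a_{n-1}$ be the outputs of the leaf, and put
  \[
    z_j=\sum_{i=0}^{n-1}a_i\theta_j^i,\qquad j\in\ZZ/n.
  \]
  These are polynomials of degree at most $n$ on $\CC^M$. At an
  $\F$-point of $Y$ their values are the conjugates of a normal element,
  so they are distinct functions on $Y$. Some $a_i$ is not identically
  zero on $Y$, and we adjoin its inverse as one more coordinate. Since
  the $\theta_j$ are distinct at every point of $Y$, the $z_j$ now have
  no common zero. By Proposition~\ref{prop:path}(a),
  \begin{equation}
    \label{eq:bezout}
    \deg Y\le2n\cdot n!\cdot2^{L+1}
    \qquad\text{and}\qquad\Sigma=O(n^3).
  \end{equation}

  We first show that the image of $z$ has dimension at least $s$. Work
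  at the generic point, and let $\tau$ be the transcendence degree of
  $\kk(z)/\kk$. The elementary symmetric functions of the $z_j$ lie in
  $\kk(\gamma)$, and $\tau$ of them form a transcendence basis of
  $\kk(z)/\kk$. So $\tau$ more reading steps lead to a field $\kk'$
  containing every $z_j$. The group $\Gal(\kk'(\theta)/\kk'(\gamma))$
  fixes the distinct elements $z_j$, and permutes them as it permutes
  the $\theta_j$. It is therefore trivial, and Lemma~\ref{lem:tower}
  gives $b+\tau\ge m$. The image in $\PP^{n-1}$ has dimension at least
  $\tau-1\ge s$.

  Next we show that $\lambda^0=(1,\zeta,\ldots,\zeta^{n-1})$ is paired.
  The resolvent $\lambda^0\cdot z$ vanishes at no $\F$-point of $Y$,
  since the conjugates of a normal element are linearly independent over
  $\F$. The group $\Gal(\CC/\F)$ preserves $Y$ and permutes the
  polynomials $z_j$ cyclically. As $\zeta^n=1$, it multiplies the
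  resolvent by powers of $\zeta$. So it permutes the components of the
  zero set, and it preserves the numbers $\deg_k$. A component fixed by
  the whole group would be defined over $\F$, and would have an
  $\F$-point by Fact~\ref{fact:LW}. Hence every component has a distinct
  conjugate, and $\lambda^0$ is paired.

  Let $\mathfrak A_n$ act linearly on $\CC^M$ by permuting the
  $\theta_j$ and fixing $\gamma$ and $w$. We have $b<m$. By
  Lemma~\ref{lem:tower} and Proposition~\ref{prop:path}(c), this action
  sends the generic point of $Y$ to conjugates of that point over $\kk$.
  So it preserves $Y$. It also permutes the $z_j$, and thus every even
  permutation of $\lambda^0$ is paired.

  Each $\kappa$th root of unity occurs $n/\kappa$ times in $\lambda^0$.
  Among the $\binom{n+\kappa-1}{\kappa-1}$ orbits of $\mathfrak S_n$ on
  $\Lambda_\kappa$, that of $\lambda^0$ is therefore the largest. So
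  there are at least $\kappa^{n-h}$ paired vectors, where
  \[
    \kappa^h=2\binom{n+\kappa-1}{\kappa-1}
    \le2\min\bigl((n+1)^\kappa,4^n\bigr).
  \]
  Using the first bound for $\kappa\le\sqrt n$ and the second otherwise,
  we find $h=O(n/\log n)$.

  Proposition~\ref{prop:degree} and \eqref{eq:bezout} now give
  \[
    L\ge\tfrac14(s-1)(s-2h)\log_2\kappa-O(n\log n)
     \ge\tfrac14\bigl(s^2-O(n^2/\log n)\bigr)\log_2\kappa,
  \]
  with absolute implied constants. Since $2s\ge n-2b-3$, the theorem
  follows.
\end{proof}

With no readings, Theorem~\ref{thm:main} gives $L\ge(1/16-o(1))n^2$ for
even $n$, over every field of large enough characteristic. Some
dependence on $q\bmod n$ is unavoidable. If $n$ is prime and $q$ is a
primitive root modulo $n$, then $x^n-1$ has only two irreducible
factors, and every element outside $\Fq$ with nonzero trace is normal.
The class of $x+\gamma_{n-1}/n+1$ is such an element, and it is found
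with $L=b=0$.

Nor does the conclusion of Theorem~\ref{thm:basis} extend to a single
element. For each ordering of the roots of $\Gamma$, the circulant with
entries $\Gamma(T)/(\theta_j-T)$ has a nonzero determinant; the proof in
\cite[Lemma~3.1]{GieJam26} uses only that the roots are distinct. The
product of these $n!$ determinants lies in $\ZZ[\gamma,T]$. If
$q>n!\,n^2$, testing $n!\,n^2$ fixed values of $T$ yields a non-root
$t$, and then $(x-t)^{-1}\bmod\Gamma$ is normal. This takes no readings,
and a number of operations depending on $n$ alone.

We conclude with the form of the bounds stated in the introduction.

\begin{corollary}[Powering algorithms]
  \label{cor:powering}
  Consider a powering algorithm with bounds $A(n)$ and $P(n)$,
  deterministic or Las Vegas with failure probability at most $1/2$.
  Suppose that for each $n\ge5$ it works over all sufficiently large
  prime fields.
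  \begin{enumerate}
  \item If it computes a normal basis, then $P(n)\ge(n-1)/4$.
  \item If it computes a normal element and $P(n)\le(1/4-\epsilon)n$ for
    a fixed $\epsilon>0$, then
    $A(n)\ge(\epsilon^2-o(1))\,n^2\log_2n$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  We count a division as an inversion and a product. The algorithm then
  gives an $(A(n),2P(n))$-tree over every large prime field. Part (a)
  follows from Theorem~\ref{thm:basis}. For (b), Dirichlet's theorem
  provides arbitrarily large primes $q\equiv1\bmod n$. Apply
  Theorem~\ref{thm:main} with $\kappa=n$ and $n-2b\ge4\epsilon n$.
\end{proof}

\end{document}
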